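\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\SO}{\mathcal{SO}}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Global Consistency of Robust Independent Component Analysis via Minimum $\gamma$-Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\gamma$-ICA method of Chen, Hung, Komori, Huang and Eguchi makes independent component analysis robust by minimizing a $\gamma$-divergence to a fixed working model. Its known consistency condition is the negative definiteness of a Hessian. We show that this condition can hold while the optimizer mixes the sources. We then prove global consistency, for every $\gamma>0$ and in every dimension, in two settings. In the first, the sources have possibly different densities that are log-convex in $s^2$, and the working densities belong to a class containing the hyperbolic secant, logistic, Laplace and Student-$t$ densities. Here $\gamma$-ICA is globally consistent if and only if at most one source is Gaussian. No moments are needed, the logarithm of the objective has a margin with a dimension-free constant, and the result extends to the extraction of only some of the components. In the second setting, the sources are identically distributed, and the working density matches their sub- or super-Gaussian type. We also justify $\gamma$-prewhitening for super-Gaussian sources at the population level, and derive a convergence rate under arbitrary contamination.

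\medskip\noindent
\textbf{Key words and phrases:} Brascamp--Lieb inequality; $\gamma$-divergence; global consistency; independent component analysis; model misspecification; robust statistics.
\end{abstract}

\section{Introduction}

In independent component analysis (ICA) one observes copies of
\begin{equation}\label{eq:model}
X=AS+\mu,
\end{equation}
where $S=(S_1,\ldots,S_p)^\top$, $p\ge2$, has independent components, $A$ is nonsingular and $\mu\in\R^p$. Whitening with $\Sigma=AA^\top$ leads to
\begin{equation}\label{eq:white}
Z=\Sigma^{-1/2}(X-\mu)=\widetilde AS,\qquad \widetilde A=(\tilde a_1,\ldots,\tilde a_p)\ \text{orthogonal}.
\end{equation}
We do not assume that $S$ has moments, and the scales of the $S_i$ are whatever the whitening method makes them. Gaussian sources, if there are several, are taken to have a common variance, as they do after covariance whitening. A matrix $W$ with orthonormal columns $w_j$ is \emph{separating} if every $w_j$ equals some $\pm\tilde a_i$.

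Chen, Hung, Komori, Huang and Eguchi (2012) fix working densities $f_1,\ldots,f_p$ and estimate $W$ by minimum $\gamma$-divergence. With the weights $h_j=\{f_j/f_j(0)\}^\gamma$ and whitened data $z_1,\ldots,z_n$, their $\gamma$-ICA estimator $\widehat W$ maximizes $\cL_n$ over the special orthogonal group $\SO_p$, where
\begin{equation}\label{eq:L}
\cL_n(W)=\frac1n\sum_{k=1}^n\prod_{j}h_j(w_j^\top z_k),
\qquad
\cL(W)=E\prod_{j}h_j(w_j^\top Z).
\end{equation}
Their main theorem assumes $E[h_j(S_j)S_j]=0$, and gives $\Psi_\gamma<0$ as a necessary and sufficient condition for recovery consistency. The matrix $\Psi_\gamma$ is, up to a positive factor, the Hessian of $\cL$ at $\widetilde A$, so this is a local statement. The estimator, however, is defined as a global maximizer. We call $\gamma$-ICA \emph{globally consistent} if every global maximizer of $\cL$ is separating.

Most of the theory for misspecified working densities is likewise local. See Amari, Chen and Cichocki (1997), Mihoko and Eguchi (2002), and the recent account by Forr\'e (2026). Spurious solutions of FastICA are studied by Wei (2014). Global results for contrasts built from one-dimensional projections go back to Benveniste, Goursat and Ruget (1980) and were extended by Palmer, Kreutz-Delgado and Makeig (2010). Our classes of sub- and super-Gaussian densities come from these two papers. Related comparisons for a single linear combination of Gaussian scale mixtures are in Eskenazis, Nayar and Tkocz (2018). Such results bear on the likelihood limit $\gamma\to0$, where the objective is a sum over the outputs. For $\gamma>0$ the objective depends on the joint law of all the outputs, and we know of no global result for it under misspecification.

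Other estimators have global guarantees. They use characteristic functions (Chen and Bickel, 2005), log-concave likelihoods (Samworth and Yuan, 2012), damping or robust moment estimates (Anderson et al., 2015; Kothari and Steurer, 2017; Auddy and Yuan, 2023), distance correlation (Leyder et al., 2025), or Wasserstein distances (Jha, Besserve and Buchholz, 2026; Laplante, Ambroise and Humbert, 2026). Several of them cover sources that we do not, but none concerns (\ref{eq:L}). The result closest in form to ours is the margin of Jha et al.\ (2026). It uses the same index of mixing as (\ref{eq:index}) below, and holds for the Wasserstein contrast and strongly log-concave sources.

This paper replaces the local condition $\Psi_\gamma<0$ by global theorems on the classes of sources for which the usual working models are designed. Theorem~\ref{thm:super} treats super-Gaussian sources with different laws and arbitrarily heavy tails. Within this class the only remaining condition is identifiability. The theorem also covers partial $\gamma$-ICA, which Chen et al.\ (2012) proposed as future work. Theorem~\ref{thm:iid} treats identically distributed sources of either type. Together they cover the sources and working models of both simulation designs of that paper, for all $\gamma$ and all $p$.

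Throughout, $\varphi_v$ is the $N(0,v)$ density, $e_1,\ldots,e_p$ is the standard basis, $t_+=\max(t,0)$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. For $W\in\R^{p\times d}$ with orthonormal columns, $1\le d\le p$, the products in (\ref{eq:L}) run over $j\le d$, and we put
\begin{equation}\label{eq:index}
P_{ij}=(\tilde a_i^\top w_j)^2,\qquad
\cI(W)=\sum_{j=1}^d\sum_{i=1}^pP_{ij}(1-P_{ij}).
\end{equation}
The index $\cI(W)$ vanishes exactly when $W$ is separating. All our weights are even, so the sign of $\det W$ plays no role.

Section~2 describes the sources and working models. Section~3 states the consistency results. Section~4 gives two counterexamples, and Section~5 concludes. The proofs are collected in the Appendix.

\section{Source and working models for $\bm\gamma$-ICA}

\subsection{Super- and sub-Gaussian sources}

Let $g\ge0$ be even and nonincreasing on $(0,\infty)$. We call $g$ \emph{super-Gaussian} if $t\mapsto\ln g(\sqrt t)$ is finite and convex on $(0,\infty)$. We call it \emph{sub-Gaussian} if this function is concave, the value $-\infty$ being allowed. A source is super-Gaussian if its law is $\pi\delta_0+g(s)\,ds$, with $0\le\pi<1$ and $g$ super-Gaussian.

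Centered Gaussian densities are of both types. Mixtures of log-convex functions are log-convex, so all Gaussian scale mixtures are super-Gaussian. These include the Student-$t$, Laplace, logistic, symmetric stable and Bernoulli--Gaussian laws. The class is strictly larger: it contains the normalized maximum of two centered Gaussian densities. Centered uniform densities and densities proportional to $\exp(-c|s|^q)$, $q\ge2$, are sub-Gaussian.

\subsection{Working densities}

A weight $h$ is a \emph{proper Gaussian mixture} if
\begin{equation}\label{eq:mix}
h(s)=\int e^{-s^2/(2v)}\,m(dv)
\end{equation}
for a probability measure $m$ on $(0,\infty)$ that is not a point mass. For $f$ Student-$t$, or proportional to $\exp(-c|s|^q)$ with $0<q<2$, the function $f^\gamma(\sqrt t)$ is completely monotone for every $\gamma>0$. Bernstein's theorem then gives (\ref{eq:mix}). The same holds for $f\propto1/\cosh(cs)$ and for the logistic density, because
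\[
\cosh(c\sqrt t)^{-\gamma}=\prod_{k\ge1}\Big\{1+\frac{4c^2t}{(2k-1)^2\pi^2}\Big\}^{-\gamma}.
\]

\section{Global consistency of $\bm\gamma$-ICA}

The procedure has two stages, whitening and rotation, which we take in that order.

\subsection{$\bm\gamma$-prewhitening}

At the population level, $\gamma$-prewhitening maximizes
\[
\Phi(b,V)=(\det V)^{-\gamma/(2+2\gamma)}\,
E\exp\Big\{-\frac\gamma2(X-b)^\top V^{-1}(X-b)\Big\}
\]
over $b\in\R^p$ and positive definite $V$. For non-Gaussian data the optimal $V$ is in general not the covariance matrix. Nevertheless it reduces the problem to a rotation.

\begin{prop}\label{prop:white}
In model (\ref{eq:model}), let the sources have bounded super-Gaussian densities, at most one of them Gaussian. For every $\gamma>0$ the maximum of $\Phi$ is attained, and every maximizer has $b=\mu$ and $V=ADA^\top$ with $D$ diagonal. Hence $V^{-1/2}(X-b)$ follows model (\ref{eq:white}), with the super-Gaussian sources $D^{-1/2}S$.
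\end{prop}

\subsection{Super-Gaussian sources}

Let $\ell_{ij}=Eh_j(S_i)$. The largest value of $\cL$ among separating matrices is $\cL^*=\max_\sigma\prod_{j\le d}\ell_{\sigma(j)j}$, where $\sigma$ ranges over injections of $\{1,\ldots,d\}$ into $\{1,\ldots,p\}$. The following is our main result.

\begin{thm}\label{thm:super}
In model (\ref{eq:white}), let $\gamma>0$ and $1\le d\le p$. Suppose that
\begin{enumerate}
\item[(S)] every source $S_i$ is super-Gaussian;
\item[(M)] every weight $h_j$, $j\le d$, is a proper Gaussian mixture.
\end{enumerate}
If at most one source is Gaussian, there is $\eta>0$ such that every $W\in\R^{p\times d}$ with orthonormal columns satisfies
\begin{equation}\label{eq:main}
\ln\cL(W)\ \le\ \sum_{i=1}^p\sum_{j=1}^dP_{ij}\ln\ell_{ij}-\eta\,\cI(W)\ \le\ \ln\cL^*-\eta\,\cI(W).
\end{equation}
The constant $\eta$ depends only on the set of distinct source laws and the set of distinct weights. It does not depend on $p$, on $d$, or on how often each law or weight occurs.

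For $d=p$, $\gamma$-ICA is globally consistent if and only if at most one source is Gaussian.
\end{thm}

The theorem asks for no relation between $f_j$ and the law of any source, and their scales need not agree. The value of $\gamma$ is also unrestricted, so it can be chosen on grounds of robustness and efficiency alone. For $d<p$, (\ref{eq:main}) shows that every maximizer extracts $d$ of the sources exactly. With a common weight $h$, these are $d$ sources with the largest values of $Eh(S_i)$.

\begin{rmk}
Many skewed sources can be handled by the familiar device of taking differences. If $X'$ is an independent copy of $X$, then $X-X'=A(S-S')$. Theorem~\ref{thm:super} applies to this model whenever each $S_i-S_i'$ is a nondegenerate Gaussian scale mixture, that is, whenever $S_i$ is nonconstant and $|E\exp(\mathrm{i}\sqrt t\,S_i)|^2$ is completely monotone in $t$. Complete monotonicity holds for all gamma and all stable laws, and is preserved by convolution and weak limits. It therefore holds for generalized gamma convolutions, which include the lognormal and Pareto laws (Bondesson, 1992). For such sources no condition of the form $E[h_j(S_j)S_j]=0$ is needed.
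\end{rmk}

\subsection{Identically distributed sources}

When the sources share one law, condition (M) can be dropped and sub-Gaussian sources can be included.

\begin{thm}\label{thm:iid}
In model (\ref{eq:white}), let $d=p$, and let the sources have a common bounded density $g$ with $\int g|\ln g|<\infty$. Let $f_1=\cdots=f_p=f$ be positive, even and continuous, and let $\psi(t)=\ln f(\sqrt t)$ be nonincreasing and $C^2$ on $(0,\infty)$. Suppose that either
\begin{enumerate}
\item[(I1)] $g$ is super-Gaussian and $\psi''>0$ on $(0,\infty)$; or
\item[(I2)] $g$ is sub-Gaussian and $\psi''<0$ on $(0,\infty)$.
\end{enumerate}
Then $\cL(W)\le\{Eh_1(S_1)\}^p$ for every $\gamma>0$ and every orthogonal $W$. Equality holds if and only if $W$ is separating or $g$ is Gaussian. Thus $\gamma$-ICA is globally consistent if and only if $g$ is not Gaussian.
\end{thm}

Case (I2) includes uniform sources with $f\propto\exp(-cs^4)$, for every $c>0$.

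\subsection{Consistency of the estimator}

Draw $n$ independent observations from (\ref{eq:model}), and let at most $n\varepsilon_n$ of them be replaced by arbitrary points, which may depend on the sample. Whiten the resulting data by $z_k=\widehat\Sigma^{-1/2}(x_k-\widehat\mu)$, and let
\[
\delta_n=\|\widehat\mu-\mu\|+\|\widehat\Sigma-\Sigma\|
\]
be the whitening error. Write ${\rm dist}(W)$ for the distance from $W$ to the set of separating matrices.

\begin{cor}\label{cor:sample}
Let $d=p$ and $\gamma>0$ be fixed, and let $\widehat W$ be any global maximizer of $\cL_n$ on $\SO_p$. Assume the conditions of Theorem~\ref{thm:super} or of Theorem~\ref{thm:iid}, with at most one Gaussian source.
\begin{enumerate}
\item[(i)] If $\varepsilon_n\to0$ and $\delta_n\to0$ almost surely, then ${\rm dist}(\widehat W)\to0$ almost surely.
\item[(ii)] If the weights are Schwartz functions and $\delta_n\to0$ in probability, then
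\[
{\rm dist}(\widehat W)=O_P(n^{-1/2}+\varepsilon_n+\delta_n).
\]
\end{enumerate}
\end{cor}

The working densities $1/\cosh(cs)$ and $\exp(-cs^4)$ give Schwartz weights for every $\gamma$. For such weights the proof also shows that the Hessian of $\cL$ is negative definite at every global maximizer. The condition $\Psi_\gamma<0$ is then a conclusion and no longer a hypothesis.

\section{Local versus global consistency}

The first example below shows that global consistency does not follow from $\Psi_\gamma<0$, even for the super-Gaussian working density used by Chen et al.\ (2012). The second shows that Theorem~\ref{thm:super} has no sub-Gaussian counterpart, so the assumption of a common law cannot simply be dropped from (I2). In both, $p=2$, $f_1=f_2=f$, and the sources are symmetric and non-Gaussian with variance one.

\begin{prop}\label{prop:ex}
(a) Let $S_1,S_2$ take the values $0,\sqrt2,-\sqrt2$ with probabilities $\frac12,\frac14,\frac14$, and let $f\propto1/\cosh(1.5s)$. For all sufficiently small $\gamma>0$ we have $\Psi_\gamma<0$, but no global maximizer of $\cL$ is separating.

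(b) Let $S_1$ be uniform, let $S_2$ be a symmetrically truncated normal variable, and let $f\propto\exp(-cs^4)$. Both source densities are sub-Gaussian, but for all sufficiently large $\gamma$ no global maximizer of $\cL$ is separating.
\end{prop}

\section{Conclusions}

For super-Gaussian sources and the standard heavy-tailed working densities, $\gamma$-ICA is globally consistent exactly when the model is identifiable, whatever the value of $\gamma$. The same is true for identically distributed sources and a working density of the matching type.

Some questions remain. Our results concern global maximizers, and do not exclude local maxima at which a gradient method could stop. Corollary~\ref{cor:sample} takes the convergence of the whitening estimator as given. We also do not know whether Theorem~\ref{thm:super} remains true when (M) is weakened to strict convexity of $\ln f_j(\sqrt t)$.

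\appendix
\section{Appendix: Proofs}

In statements about $\cL$ we replace $W$ by $\widetilde A^\top W$, so that $\widetilde A=I_p$ and $P_{ij}=W_{ij}^2$. We write $Y_j=w_j^\top S$. The following known results are used.

\begin{description}
\item[Brascamp--Lieb inequality] (geometric form; Ball, 1989). Let $\xi_i$ be unit vectors in a Euclidean space $\mathcal E$, and let $c_i>0$ satisfy $\sum_ic_i\xi_i\xi_i^\top=I_{\mathcal E}$. Then $\int_{\mathcal E}\prod_iG_i(\xi_i^\top x)^{c_i}dx\le\prod_i(\int_\R G_i)^{c_i}$ for all measurable $G_i\ge0$.

\item[Finner's inequality] (Finner, 1992). Let $V_1,\ldots,V_p$ be independent, and let $N_{jk}=N_{kj}\ge0$ satisfy $\sum_{k\ne j}N_{jk}\le1$ for every $j$. Then, for measurable $F_{jk}\ge0$,
\[
E\prod_{j<k}F_{jk}(V_j,V_k)^{N_{jk}}\le\prod_{j<k}\{EF_{jk}(V_j,V_k)\}^{N_{jk}}.
\]

\item[Pr\'ekopa's theorem] (Pr\'ekopa, 1973). Marginals and convolutions of log-concave functions are log-concave.

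\item[Darmois--Skitovich theorem] (see Comon, 1994). If $Y_j$ and $Y_k$ are independent and $W_{ij}W_{ik}\ne0$, then $S_i$ is Gaussian.
\end{description}

Let $\cH_t$ denote convolution with $N(0,tI)$, on $\R$ or on $\mathcal E$. The product $\prod_i\varphi_t(\xi_i^\top x)^{c_i}$ is the $N(0,tI_{\mathcal E})$ density. Applying the Brascamp--Lieb inequality to the functions $G_i(\xi_i^\top x+\cdot)\varphi_t(\cdot)$ therefore gives
\begin{equation}\label{eq:BL}
\cH_t\Big[\prod_iG_i(\xi_i^\top\,\cdot\,)^{c_i}\Big](x)\le\prod_i(\cH_tG_i)(\xi_i^\top x)^{c_i}.
\end{equation}

\subsection{Smoothing a super-Gaussian source}

\begin{lem}\label{lem:smooth}
For a super-Gaussian source $S_i$ and $v>0$, put $g_v(s)=E\varphi_v(s-S_i)$ and $u_v(t)=\ln\{g_v(\sqrt t)/g_v(0)\}$. Then $u_v$ is convex on $[0,\infty)$ and $u_v'\ge-1/(2v)$. If $S_i$ is not Gaussian, then for $0<a<b<\infty$ there is $\delta>0$ such that
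\begin{equation}\label{eq:strict}
\theta u_v(t)-u_v(\theta t)\ge\delta\,\theta(1-\theta)(1-e^{-t})^2
\end{equation}
for all $v\in[a,b]$, $\theta\in[0,1]$ and $t\ge0$.
\end{lem}

\begin{proof}
Let $U$ have the law of $S_i$ reweighted by $e^{-s^2/(2v)}$ and normalized. Away from $0$ it has a super-Gaussian density $q$. With $\lambda=\sqrt t/v$,
\[
u_v(t)=-\frac t{2v}+\ln E\cosh(\lambda U).
\]
This function is smooth in $(v,t)\in(0,\infty)\times[0,\infty)$. Define the Stein kernel by $\sigma(0)=0$ and
\[
\sigma(x)=\frac1{q(x)}\int_{|x|}^\infty s\,q(s)\,ds=\frac12\int_0^\infty\frac{q(\sqrt{x^2+y})}{q(x)}\,dy,\qquad x\ne0.
\]
It is at most $v$, and by log-convexity it is nondecreasing in $|x|$. Fubini's theorem gives $E[U\sinh(\lambda U)]=\lambda E[\sigma(U)\cosh(\lambda U)]$. Hence
\begin{equation}\label{eq:uprime}
u_v'(t)=-\frac1{2v}+\frac1{2v^2}\,\frac{E[\sigma(U)\cosh(\lambda U)]}{E\cosh(\lambda U)}.
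\end{equation}
For $\lambda'>\lambda$ the ratio $\cosh(\lambda'x)/\cosh(\lambda x)$ increases in $|x|$. The last fraction in (\ref{eq:uprime}) is therefore nondecreasing in $\lambda$. It is also nonnegative, which proves the first two claims.

Expanding (\ref{eq:uprime}) at $t=0$ gives $u_v''(0)={\rm cov}\{\sigma(U),U^2\}/(4v^4)$. This is positive unless $\sigma(U)$ is almost surely constant. In that case there is no atom at $0$, and $\int_x^\infty sq(s)ds$ is proportional to $q(x)$ on $(0,\infty)$. Then $q$ is Gaussian, and so is $S_i$.

Let $S_i$ be non-Gaussian. By compactness, $u_v''\ge\delta_0>0$ on $[a,b]\times[0,t_0]$ for some $t_0\in(0,1]$. The function $\chi(t)=u_v(t)-2u_v(t/2)$ has derivative $u_v'(t)-u_v'(t/2)$, which is nonnegative and is at least $\delta_0t/2$ for $t\le t_0$. So $\chi(t)\ge\delta(1-e^{-t})^2$ with $\delta=\delta_0t_0^2/4$. The left side of (\ref{eq:strict}) is concave in $\theta$, vanishes at $0$ and $1$, and equals $\chi(t)/2$ at $1/2$. It is thus at least $\min(\theta,1-\theta)\chi(t)$.
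\end{proof}

\subsection{An inequality for Gaussian weights}

Put $\zeta_i(v)=E\exp\{-S_i^2/(2v)\}$ for $v\in(0,\infty]$. For $0<a<b<\infty$ define
\[
\omega(v,v')=\bm 1\{v\ge a,\ v'\ge a\}\,\{\min(v,b)-\min(v',b)\}^2 .
\]

\begin{lem}\label{lem:gauss}
Assume (S). There are constants $\eta_i\ge0$, depending only on $a$, $b$ and the law of $S_i$, and positive when $S_i$ is not Gaussian, with the following property. For every orthogonal $W\in\R^{p\times p}$ and all $v_1,\ldots,v_p\in(0,\infty]$,
\begin{equation}\label{eq:gauss}
E\prod_{j=1}^pe^{-Y_j^2/(2v_j)}\le\prod_{i,j}\zeta_i(v_j)^{P_{ij}}\cdot
\exp\Big\{-\sum_i\eta_i\sum_{j<k}P_{ij}P_{ik}\,\omega(v_j,v_k)\Big\}.
\end{equation}
\end{lem}

When some $v_j$ tend to $0$ and the others are equal, (\ref{eq:gauss}) without its last factor bounds a central section of a product measure. Bounds of that kind are due to Meyer and Pajor (1988), Barthe (2001) and Barthe et al.\ (2005). The use of the Brascamp--Lieb inequality for sections is an idea of Ball (1989), and its link with the heat equation appears in Carlen, Lieb and Loss (2004). To reach arbitrary $v_j$, we alternate sections and heat flow along a flag of subspaces, and keep track of the loss at each step.

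\begin{proof}
By monotone convergence we may take all $v_j$ finite. Relabel the columns so that $v_1\le\cdots\le v_p$, and set $v_0=v_1$. Let $g_{i,v}$ be the smoothed density of $S_i$ from Lemma~\ref{lem:smooth}.

\medskip\noindent\emph{Step 1: the flag.}
For $0\le k\le p$ let $\mathcal E_k={\rm span}(w_{k+1},\ldots,w_p)$. For $x\in\mathcal E_k$ and $v\ge v_k$ put
\[
F_k(v,x)=E\Big[\prod_{j\le k}\varphi_{v_j}(Y_j)\prod_{j>k}\varphi_v(Y_j-w_j^\top x)\Big].
\]
By rotation invariance of the Gaussian density, $F_0(v,x)=\prod_ig_{i,v}(x_i)$. Moreover, on $\mathcal E_k$,
\begin{equation}\label{eq:rec}
F_k(v_k,\cdot)=F_{k-1}(v_k,\cdot),\qquad F_k(v,\cdot)=\cH_{v-v_k}F_k(v_k,\cdot).
\end{equation}
The projection of $e_i$ on $\mathcal E_k$ has squared length $c_{ik}=\sum_{j>k}P_{ij}$. When $c_{ik}>0$, write this projection as $\sqrt{c_{ik}}\,\xi_{ik}$. Factors with exponent $c_{ik}=0$ are read as $1$. Then $\sum_ic_{ik}\xi_{ik}\xi_{ik}^\top=I_{\mathcal E_k}$. If $c_{i,k-1}>0$, then for $x\in\mathcal E_k$
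\begin{equation}\label{eq:shrink}
\xi_{i,k-1}^\top x=\sqrt\theta\;\xi_{ik}^\top x,\qquad\theta=c_{ik}/c_{i,k-1},
\end{equation}
where the right side is $0$ if $\theta=0$.

\medskip\noindent\emph{Step 2: one-dimensional majorants.}
Fix $i$ and suppress it. If the source is Gaussian, put $\delta=0$. Otherwise take $\delta$ from (\ref{eq:strict}), decreased so that $2\delta(b+1)\le1$. Let
\[
K=10+4/a,\qquad\rho(v)=\delta e^{-Kv}\bm 1\{v\le b\},\qquad r(s)=1-e^{-s^2}.
\]
For $v\ge v_k$ define
\begin{gather*}
B_k(v)=2\rho(v)\sum_{j\le k:\,v_j\ge a}P_j\,(v-v_j),\qquad
C_k(v)=\rho(v)\sum_{j\le k:\,v_j\ge a}P_j,\\
G_k(v,s)=g_v(s)\exp\{-B_k(v)r(s)-C_k(v)r(s)^2\}.
\end{gather*}
We claim that, with $\theta$ as in (\ref{eq:shrink}),
\begin{align}
G_{k-1}(v_k,\sqrt\theta\,s)^{c_{k-1}}&\le g_{v_k}(0)^{P_k}\,G_k(v_k,s)^{c_k},\label{eq:restrict}\\
\cH_{v-v_k}G_k(v_k,\cdot)&\le G_k(v,\cdot)\exp\Big\{-\int_{v_k}^vB_k\Big\},\qquad v\ge v_k.\label{eq:heat}
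\end{align}

To prove (\ref{eq:restrict}), evaluate everything at $v=v_k$. There $B_{k-1}=B_k$, and $P_k=(1-\theta)c_{k-1}$. After taking logarithms and dividing by $c_{k-1}$, the claim reads
\[
\theta u_v(s^2)-u_v(\theta s^2)+B_k\{r(\sqrt\theta s)-\theta r(s)\}+C_{k-1}r(\sqrt\theta s)^2-\theta C_kr(s)^2\ge0 .
\]
If $v_k\notin[a,b]$, then $B_k=C_{k-1}=C_k=0$, and convexity of $u_v$ suffices. If $v_k\in[a,b]$, use (\ref{eq:strict}) and $r(\sqrt\theta s)\ge\theta r(s)$. The left side is then at least
\[
\theta\,r(s)^2\{(1-\theta)\delta-(C_k-\theta C_{k-1})\}.
\]
This is nonnegative, because $C_k-\theta C_{k-1}=(1-\theta)(C_{k-1}+\rho c_{k-1})\le(1-\theta)\rho$ and $\rho\le\delta$.

We turn to (\ref{eq:heat}). If $v_k\notin[a,b]$, then $G_k(v,\cdot)=g_v$ and there is equality. Let $v_k\in[a,b]$, and first take $v\le b$. Write $B=B_k$ and $C=C_k$. The right side of (\ref{eq:heat}) is $g_ve^{-R}$, where $R=\int_{v_k}^vB+Br+Cr^2$. Since $g_v$ solves the heat equation,
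\begin{equation}\label{eq:supersol}
\big(\partial_v-\tfrac12\partial_s^2\big)(g_ve^{-R})=g_ve^{-R}\Big\{-R_v+\tfrac12R_{ss}+\frac{g_v'}{g_v}R_s-\tfrac12R_s^2\Big\}.
\end{equation}
Put $M=B+2Cr$, so that $0\le M\le2\delta(b+1)\le1$. From $B'=2C-KB$ and $C'=-KC$ we get
\[
R_v=M-K(Br+Cr^2),\qquad R_s=Mr',\qquad R_{ss}\ge Mr''.
\]
The bounds $s^2e^{-s^2}\le r$ and $u_v'\ge-1/(2a)$ give
\[
\tfrac12r''\ge1-3r,\qquad
\frac{g_v'}{g_v}r'=4s^2e^{-s^2}u_v'(s^2)\ge-\frac{2r}a,\qquad
\tfrac12(r')^2\le2r .
\]
The braces in (\ref{eq:supersol}) are therefore at least $K(Br+Cr^2)-(5+2/a)Mr$. This is nonnegative, since $Mr\le2(Br+Cr^2)$. Thus $g_ve^{-R}$ is a bounded classical supersolution of the heat equation on $[v_k,b]\times\R$, and the maximum principle gives (\ref{eq:heat}) for $v\le b$. For $v>b$, apply $\cH_{v-b}$ to the inequality at $b$ and use $G_k(b,\cdot)\le g_b$.

\medskip\noindent\emph{Step 3: induction.}
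Restore the index $i$, and let $T_{ik}=\sum_{l<k}c_{il}\int_{v_l}^{v_{l+1}}B_{il}$. We claim that for $x\in\mathcal E_k$,
\[
F_k(v_k,x)\le\prod_i\Big\{e^{-T_{ik}}\,G_{ik}(v_k,\xi_{ik}^\top x)^{c_{ik}}\prod_{j\le k}g_{i,v_j}(0)^{P_{ij}}\Big\}.
\]
For $k=0$ this is an equality. To pass from $k$ to $k+1$, apply $\cH_{v_{k+1}-v_k}$ on $\mathcal E_k$ and use (\ref{eq:rec}), (\ref{eq:BL}) and (\ref{eq:heat}). Then restrict to $\mathcal E_{k+1}$ and use (\ref{eq:shrink}) and (\ref{eq:restrict}). At $k=p$ we obtain
\[
E\prod_j\varphi_{v_j}(Y_j)\le\prod_{i,j}g_{i,v_j}(0)^{P_{ij}}\prod_ie^{-T_{ip}}.
\]
Exchanging the order of summation,
\[
T_{ip}=\sum_{j<k:\,v_j\ge a}P_{ij}P_{ik}\int_{v_j}^{v_k}2\rho_i(v)(v-v_j)\,dv
\ \ge\ \delta_ie^{-Kb}\sum_{j<k}P_{ij}P_{ik}\,\omega(v_j,v_k).
\]
Multiply by $\prod_j(2\pi v_j)^{1/2}$. Since $\zeta_i(v)=(2\pi v)^{1/2}g_{i,v}(0)$ and $\sum_iP_{ij}=1$, this gives (\ref{eq:gauss}) with $\eta_i=\delta_ie^{-Kb}$.
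\end{proof}

\subsection{Proof of Proposition~\ref{prop:white}}

An affine change of variables multiplies $\Phi$ by a constant, so we may take $A=I_p$ and $\mu=0$. The density of $S$ is a mixture of uniform densities on centered boxes. The convolution of each of these with a nondegenerate centered Gaussian density is even, log-concave and real analytic, and it vanishes at infinity. Its only maximizer is $0$, for otherwise it would be constant on a segment and hence on a line. Thus $\Phi(\cdot,V)$ has its unique maximum at $0$.

Write $V/\gamma=\sum_jv_jw_jw_j^\top$ with $W$ orthogonal, and put $\kappa=\gamma/(2+2\gamma)$. Apply Lemma~\ref{lem:gauss} with an interval $[a,b]$ containing all the $v_j$:
\[
\gamma^{p\kappa}\,\Phi(0,V)\le\prod_{i,j}\{v_j^{-\kappa}\zeta_i(v_j)\}^{P_{ij}}\le\prod_i\max_{v>0}v^{-\kappa}\zeta_i(v).
\]
The maxima exist because $\zeta_i(v)\le\min(1,{\rm const}\cdot\sqrt v)$ and $0<\kappa<1/2$. The right side is attained by a diagonal $V$. At any maximizer, the last factor of (\ref{eq:gauss}) must therefore equal $1$. So for non-Gaussian $S_i$ we have $P_{ij}P_{ik}=0$ whenever $v_j\ne v_k$, which means that $e_i$ is an eigenvector of $V$. This holds for at least $p-1$ indices, so $V$ is diagonal. \qed

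\subsection{Proof of Theorem~\ref{thm:super}}

Suppose that the set $\cN$ of non-Gaussian indices omits at most one index. Complete $W$ to an orthogonal matrix. For $j\le d$ let $m_j$ be the mixing measure of $h_j$ in (\ref{eq:mix}). For $j>d$ put $h_j=1$, $m_j=\delta_\infty$ and $\ell_{ij}=1$.

If $j\le d$ and $k\ne j$, then $m_j\otimes m_k$ gives positive mass to $\{v\ne v'\}$, because $m_j$ is not a point mass. The sets $\{\omega>0\}$ increase to $\{v\ne v'\}$ as $a\downarrow0$ and $b\uparrow\infty$. Fix $a$ and $b$ so that all these product measures charge $\{\omega>0\}$. Put
\[
\eta_0=\min_{i\in\cN}\eta_i,\qquad\zeta=\min_i\zeta_i(a),\qquad N_{jk}=\sum_{i\in\cN}P_{ij}P_{ik}.
\]
Choose $\eta>0$ such that
\[
\zeta^2\iint(1-e^{-\eta_0\omega})\,dm_j\,dm_k\ge4\eta\qquad\text{for all }j\le d,\ k\ne j.
\]
These choices can be made from the set of source laws and the set of weights alone.

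Define $\widetilde m_j(dv)=\prod_i\{\zeta_i(v)/\ell_{ij}\}^{P_{ij}}m_j(dv)$. Since $\int\zeta_i\,dm_j=\ell_{ij}$, H\"older's inequality shows that $\widetilde m_j$ has mass at most $1$. Let $\overline m_j$ be $\widetilde m_j$ normalized to a probability measure, so that $\overline m_j\ge\widetilde m_j$. As $\zeta_i$ is nondecreasing and $\ell_{ij}\le1$, we also have $\overline m_j\ge\zeta m_j$ on $[a,\infty]$. Hence
\[
\iint e^{-\eta_0\omega}\,d\overline m_j\,d\overline m_k\le1-4\eta\le e^{-4\eta}\qquad\text{for }j\le d,\ k\ne j.
\]
Integrate (\ref{eq:gauss}) against $\prod_jm_j(dv_j)$. Since $\sum_kN_{jk}\le1$, Finner's inequality yields
\begin{align*}
\cL(W)\prod_{i,j}\ell_{ij}^{-P_{ij}}
&\le\int\prod_{j<k}e^{-\eta_0N_{jk}\omega(v_j,v_k)}\prod_j\overline m_j(dv_j)\\
&\le\exp\Big\{-4\eta\sum_{j<k,\ j\le d}N_{jk}\Big\}
\le\exp\Big\{-2\eta\sum_{j\le d}\sum_{i\in\cN}P_{ij}(1-P_{ij})\Big\}.
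\end{align*}
If $i_0\notin\cN$, then
\[
P_{i_0j}(1-P_{i_0j})=\sum_{i\in\cN}P_{ij}P_{i_0j}\le\sum_{i\in\cN}P_{ij}(1-P_{ij}).
\]
The last double sum is therefore at least $\cI(W)/2$, which proves the first inequality in (\ref{eq:main}). The second holds because the doubly stochastic matrix $(P_{ij})$ is a convex combination of permutation matrices. Since $\cL^*$ is attained, every maximizer has $\cI(W)=0$.

Conversely, let $d=p$ and let two sources be Gaussian. Then $\cL(OW)=\cL(W)$ for every rotation $O$ of their coordinate plane, so some maximizer is not separating. \qed

\subsection{Proof of Theorem~\ref{thm:iid}}

\begin{lem}\label{lem:iid}
Let $g$ and $h$ be bounded, and either both super-Gaussian or both sub-Gaussian. For every orthogonal $W$,
\begin{equation}\label{eq:iid}
\int_{\R^p}\prod_ig(x_i)\prod_jh(w_j^\top x)\,dx\le\Big(\int_\R gh\Big)^p.
\end{equation}
\end{lem}

\begin{proof}
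Put $\kappa_\tau(t)=\min(t,\tau)$ in the super-Gaussian case, and $\kappa_\tau(t)=(t-\tau)_+$ in the sub-Gaussian case. Fix $0<\tau_0<\tau_1<\infty$. For a finite nonnegative measure $\alpha$ on $[\tau_0,\tau_1]$, with mass $|\alpha|$, let
\[
q_\alpha(s)=\exp\Big\{-\int\kappa_\tau(s^2)\,\alpha(d\tau)\Big\}.
\]
For $\lambda>0$ and two such measures, define
\[
J(\lambda,\alpha,\beta)=\frac1p\ln\int e^{-\lambda\|x\|^2}\prod_iq_\alpha(x_i)\prod_jq_\beta(w_j^\top x)\,dx-\ln\int e^{-\lambda s^2}q_{\alpha+\beta}(s)\,ds .
\]
It suffices to prove that $J\le0$ always. Indeed, normalize $g(0+)=h(0+)=1$. Piecewise linear approximation of $-\ln g(\sqrt t)$ shows that $g$ is an almost everywhere limit of functions $e^{-cs^2}q_\alpha(s)\le1$, with $c\ge0$ and $\alpha$ finitely supported in $(0,\infty)$. The same is true of $h$. Dominated convergence then gives (\ref{eq:iid}) with $g(s)e^{-\lambda s^2}$ in place of $g(s)$, and we let $\lambda\downarrow0$.

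\medskip\noindent\emph{Step 1: an extremal counterexample.}
Suppose that $J>0$ at some point with $\lambda=\lambda_0$. For small $\epsilon>0$, the function
\[
J(\lambda,\alpha,\beta)-\epsilon(\lambda+2|\alpha|+2|\beta|),\qquad\lambda\ge\lambda_0,
\]
has a positive supremum. Since $0\le\kappa_\tau(t)\le t$, we have $J\le\frac12\ln\{1+(|\alpha|+|\beta|)/\lambda_0\}$. So $\lambda$, $|\alpha|$ and $|\beta|$ stay bounded along a maximizing sequence. By weak compactness and continuity, the supremum is attained. Fix a maximizer $(\lambda,\alpha,\beta)$. There $J>0$.

If $\alpha+\beta$ were supported on at most one point, then $q_\alpha=q_{\alpha+\beta}^\theta$ and $q_\beta=q_{\alpha+\beta}^{1-\theta}$ for some $\theta\in[0,1]$. H\"older's inequality for the rotation invariant measure $e^{-\lambda\|x\|^2}dx$ would give $J\le0$. So the support has at least two points.

In the super-Gaussian case let $\tau^*$ be the largest point of the support, so that $\tau^*>\tau_0$, and put $\Omega=[\tau^*,\infty)$. In the sub-Gaussian case let $\tau^*$ be the smallest point, so that $\tau^*<\tau_1$, and put $\Omega=(0,\tau^*]$. Exchanging $(\alpha,\beta,W)$ with $(\beta,\alpha,W^\top)$ if necessary, we may assume that $\tau^*\in{\rm supp}\,\alpha$. In both cases $q_\beta(\sqrt t)$ is constant for $t\in\Omega$.

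\medskip\noindent\emph{Step 2: first-order conditions.}
Normalize the two integrands in $J$ to probability densities. Let $\nu_1$ be the average over $i$ of the laws of $x_i^2$ under the first density, and let $\nu_0$ be the law of $s^2$ under the second. Put
\[
D(t)=\nu_0(t,\infty)-\nu_1(t,\infty),\qquad\Delta(\tau)=\int\kappa_\tau\,d(\nu_0-\nu_1).
\]
The function $D$ is continuous. We have $\Delta(\tau)=\int_0^\tau D$ in the super-Gaussian case, and $\Delta(\tau)=\int_\tau^\infty D$ in the sub-Gaussian case.

Increasing $\lambda$ cannot increase the penalized function, so
\begin{equation}\label{eq:foc}
\int_0^\infty D(t)\,dt=\int t\,d(\nu_0-\nu_1)\le\epsilon .
\end{equation}
Adding a point mass to $\alpha$ shows in the same way that $\Delta\le2\epsilon$ on $[\tau_0,\tau_1]$. Rescaling $\alpha$ gives $\int(\Delta-2\epsilon)\,d\alpha=0$. Hence $\Delta(\tau^*)=2\epsilon$, and $\tau^*$ maximizes $\Delta$ on $[\tau_0,\tau_1]$. Differentiating from the left in the super-Gaussian case, and from the right in the sub-Gaussian case, we get $D(\tau^*)\ge0$.

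\medskip\noindent\emph{Step 3: a monotone likelihood ratio.}
The ratio $d\nu_1/d\nu_0$ at $t=s^2$ is a constant multiple of
\[
\frac1{q_\beta(s)}\sum_i\int_{\{x_i=s\}}\prod_{l\ne i}e^{-\lambda x_l^2}q_\alpha(x_l)\prod_jq_\beta(w_j^\top x)\prod_{l\ne i}dx_l .
\]
The functions $q_\alpha$ and $q_\beta$ are mixtures of indicators of centered intervals, possibly unbounded. Each integrand is therefore a mixture of even log-concave functions on $\R^p$. By Pr\'ekopa's theorem, each integral is nonincreasing in $|s|$. It follows that $d\nu_1/d\nu_0$ is nonincreasing on $\Omega$.

In the super-Gaussian case, $\nu_1(t,\infty)/\nu_0(t,\infty)$ is then nonincreasing on $\Omega$, and it is at most $1$ at $\tau^*$. In the sub-Gaussian case, $\nu_1[0,t]/\nu_0[0,t]$ is nonincreasing on $\Omega$, and it is at least $1$ at $\tau^*$. In both cases $D\ge0$ on $\Omega$. Thus
\[
\int_0^\infty D=\Delta(\tau^*)+\int_\Omega D\ge2\epsilon,
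\]
which contradicts (\ref{eq:foc}).
\end{proof}

Now let $h=h_1$ and $\ell=\int gh$. Lemma~\ref{lem:iid} gives $\cL(W)\le\ell^p$. Equality clearly holds if $W$ is separating or $g$ is Gaussian.

Conversely, suppose that $\cL(W)=\ell^p$. Let $E_*$ denote expectation after reweighting the law of $S$ by $\ell^{-p}\prod_jh(Y_j)$, and let $\nu$ be the law with density $gh/\ell$. We perturb $h$ and then $g$.

The hypotheses imply $\psi'<0$ on $(0,\infty)$. So for $\chi\in C^2$ with compact support in $(0,\infty)$, the function $h(s)e^{\epsilon\chi(s^2)}$ is of the same type as $h$ when $|\epsilon|$ is small. Inequality (\ref{eq:iid}) holds for it, with equality at $\epsilon=0$. Differentiating gives $p^{-1}\sum_jE_*\chi(Y_j^2)=\int\chi(s^2)\,\nu(ds)$. All the laws involved are symmetric and have densities, so the average of the laws of the $Y_j$ under $E_*$ is $\nu$. In particular,
\[
E_*\sum_j\ln g(Y_j)=p\int\ln g\,d\nu,
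\]
and this quantity is finite.

Next apply (\ref{eq:iid}) to $g^{1+\epsilon}$ and $h$, and take the right derivative at $\epsilon=0$. This is permitted because $g$ is bounded and $\int g|\ln g|<\infty$. We get
\[
E_*\sum_i\ln g(S_i)\le p\int\ln g\,d\nu .
\]
The Kullback--Leibler divergence of the law of $Y$ under $E_*$ from $\nu^{\otimes p}$ equals $E_*\sum_i\ln g(S_i)-E_*\sum_j\ln g(Y_j)$. It is thus at most $0$, and the two laws coincide. Dividing their densities by $\prod_jh(y_j)>0$, we find that under the original law $Y$ has density $\prod_jg(y_j)$. By the Darmois--Skitovich theorem, either $g$ is Gaussian or each row of $W$ has a single nonzero entry. \qed

\subsection{Proof of Corollary~\ref{cor:sample}}

Put $H(y)=\prod_jh_j(y_j)$. Let $\Lambda_n(M,b)$ be the average of $H(M^\top z-b)$ over the uncontaminated, exactly whitened sample, and let $\Lambda$ be its expectation. Work on a compact neighborhood of $\SO_p\times\{0\}$ on which $M$ is invertible. Apart from the replaced points, $\cL_n(W)$ is $\Lambda_n$ evaluated at
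\[
M=\Sigma^{1/2}\widehat\Sigma^{-1/2}W,\qquad b=W^\top\widehat\Sigma^{-1/2}(\widehat\mu-\mu).
\]

(i) The function $H$ is bounded and continuous, so $\Lambda_n\to\Lambda$ uniformly, almost surely. The replaced points change $\cL_n$ by at most $\varepsilon_n$. Hence $\cL_n\to\cL$ uniformly, and every limit point of $\widehat W$ maximizes $\cL$ and is separating.

(ii) We first show that there is $c>0$ such that, for all $W\in\SO_p$,
\begin{equation}\label{eq:growth}
\cL(W^*)-\cL(W)\ge c\,\|W-W^*\|^2,
\end{equation}
where $W^*$ is a maximizer of $\cL$ on $\SO_p$ nearest to $W$. There are finitely many maximizers, so by compactness it suffices to work near one of them. After relabeling we may take it to be $I_p$. Under Theorem~\ref{thm:super}, (\ref{eq:growth}) follows from (\ref{eq:main}), because near $I_p$
\[
\cI(W)\ge\tfrac12\sum_j(1-W_{jj}^2)\ge\tfrac14\|W-I_p\|^2.
\]

Under Theorem~\ref{thm:iid}, we show that the Hessian of the smooth function $V\mapsto\cL(e^V)$, $V$ skew-symmetric, is negative definite at $0$. It is invariant under conjugation by diagonal sign matrices, so it is diagonal in the coordinates $V_{jk}$, $j<k$. Put
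\[
G(r,\phi)=g(r\cos\phi)g(r\sin\phi),\qquad Q(r,\phi)=h(r\cos\phi)h(r\sin\phi).
\]
By symmetry, $Q_\phi$ vanishes at $\phi=0$ and $\phi=\pi/4$, and each diagonal entry of the Hessian is a positive multiple of
\[
\int_0^\infty\!\!\int_0^{\pi/4}G\,Q_{\phi\phi}\,d\phi\;r\,dr=-\int_0^\infty\!\!\int_{(0,\pi/4)}Q_\phi\,G(r,d\phi)\;r\,dr .
\]
On $(0,\pi/4)$, under (I1), $G$ is nonincreasing in $\phi$ and $Q_\phi<0$. Under (I2), $G$ is nondecreasing and $Q_\phi>0$. So the entry is negative unless $G$ is almost everywhere radial. In that case $\cL$ would be constant along a plane rotation, which Theorem~\ref{thm:iid} excludes. This proves (\ref{eq:growth}).

Since $H$ is a Schwartz function, every derivative of $H(M^\top z-b)$ in $(M,b)$ is bounded uniformly in $z$. Every squared $L^2$ Sobolev norm of $\Lambda_n-\Lambda$ therefore has expectation $O(1/n)$. By the Sobolev embedding, its $C^1$ norm on a smaller neighborhood is $O_P(n^{-1/2})$. In the $C^1$ norm, the replaced points contribute $O(\varepsilon_n)$ and the whitening error contributes $O(\delta_n)$. So $\cL_n-\cL$ is Lipschitz on $\SO_p$ with a constant $K_n=O_P(n^{-1/2}+\varepsilon_n+\delta_n)$. As $\cL_n(\widehat W)\ge\cL_n(W^*)$, inequality (\ref{eq:growth}) gives $c\|\widehat W-W^*\|^2\le K_n\|\widehat W-W^*\|$. \qed

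\subsection{Proof of Proposition~\ref{prop:ex}}

Write $\cL(\phi)$ for the objective at the rotation through the angle $\phi$. Every separating matrix has the value $\cL(0)$.

(a) Let $\rho(s)=\ln\cosh(1.5s)$ and $R(\phi)=E\{\rho(Y_1)+\rho(Y_2)\}$. Then $\cL=1-\gamma R+O(\gamma^2)$ in the $C^2$ norm. Direct calculation gives
\begin{align*}
R''(0)&=2E\{\rho''(S_1)-S_1\rho'(S_1)\}=\rho''(0)+\rho''(\sqrt2)-\sqrt2\,\rho'(\sqrt2)=0.314\ldots,\\
R(0)&=\rho(\sqrt2)=1.442\ldots,\qquad R(\pi/4)=\rho(1)+\tfrac14\rho(2)=1.432\ldots.
\end{align*}
For small $\gamma$ we thus have $\cL''(0)<0$, that is $\Psi_\gamma<0$, while $\cL(\pi/4)>\cL(0)$.

(b) Near the origin the joint source density is proportional to $e^{-ax_2^2}$ for some $a>0$. Put $\epsilon=(c\gamma)^{-1/4}$. Let $U_1,U_2$ be independent with density proportional to $e^{-u^4}$, and let $V_\phi=U_1\sin\phi+U_2\cos\phi$. A change of variables gives, as $\epsilon\to0$,
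\[
\cL(\phi)=C\epsilon^2\Big\{1-a\epsilon^2EV_\phi^2+\tfrac12a^2\epsilon^4EV_\phi^4+O(\epsilon^6)\Big\},
\]
where $C>0$ depends on neither $\phi$ nor $\epsilon$. The second moment does not depend on $\phi$, and
\[
EV_\phi^4=3(EU_1^2)^2+(\sin^4\phi+\cos^4\phi)\,\kappa_4,\qquad
\kappa_4=\frac14-3\Big\{\frac{\Gamma(3/4)}{\Gamma(1/4)}\Big\}^2<0 .
\]
Hence $\cL(\pi/4)>\cL(0)$ for large $\gamma$. \qed

\begin{center}
\textbf{\Large References}
\end{center}

\begin{description}\itemsep=0pt
\item Amari, S., Chen, T. and Cichocki, A. (1997). Stability analysis of learning algorithms for blind source separation. {\it Neural Networks}, 10, 1345--1351.

\item Anderson, J., Goyal, N., Nandi, A. and Rademacher, L. (2015). Heavy-tailed independent component analysis. arXiv:1509.00727.

\item Auddy, A. and Yuan, M. (2023). Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.

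\item Ball, K. (1989). Volumes of sections of cubes and related problems. In {\it Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1376, 251--260. Springer.

\item Barthe, F. (2001). Extremal properties of central half-spaces for product measures. {\it Journal of Functional Analysis}, 182, 81--107.

\item Barthe, F., Gu\'edon, O., Mendelson, S. and Naor, A. (2005). A probabilistic approach to the geometry of the $\ell_p^n$-ball. {\it Annals of Probability}, 33, 480--513.

\item Benveniste, A., Goursat, M. and Ruget, G. (1980). Robust identification of a nonminimum phase system: blind adjustment of a linear equalizer in data communications. {\it IEEE Transactions on Automatic Control}, 25, 385--399.

\item Bondesson, L. (1992). {\it Generalized Gamma Convolutions and Related Classes of Distributions and Densities}. Springer.

\item Carlen, E. A., Lieb, E. H. and Loss, M. (2004). A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. {\it Journal of Geometric Analysis}, 14, 487--520.

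\item Chen, A. and Bickel, P. J. (2005). Consistent independent component analysis and prewhitening. {\it IEEE Transactions on Signal Processing}, 53, 3625--3632.

\item Chen, P.-W., Hung, H., Komori, O., Huang, S.-Y. and Eguchi, S. (2012). Robust independent component analysis via minimum divergence estimation. arXiv:1210.5578.

\item Comon, P. (1994). Independent component analysis, a new concept? {\it Signal Processing}, 36, 287--314.

\item Eskenazis, A., Nayar, P. and Tkocz, T. (2018). Gaussian mixtures: entropy and geometric inequalities. {\it Annals of Probability}, 46, 2908--2945.

\item Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. {\it Annals of Probability}, 20, 1893--1901.

\item Forr\'e, P. (2026). Foundations of independent component analysis. arXiv:2608.13229.

\item Jha, A., Besserve, M. and Buchholz, S. (2026). Linear independent component analysis via optimal transport. arXiv:2607.14081.

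\item Kothari, P. K. and Steurer, D. (2017). Outlier-robust moment-estimation via sum-of-squares. arXiv:1711.11581.

\item Laplante, F., Ambroise, C. and Humbert, P. (2026). Contrast-free ICA and causal inference via Wasserstein distances to the Gaussian. arXiv:2607.12832.

\item Leyder, S., Raymaekers, J., Rousseeuw, P. J., Van Deuren, T. and Verdonck, T. (2025). Independent component analysis by robust distance correlation. arXiv:2505.09425.

\item Meyer, M. and Pajor, A. (1988). Sections of the unit ball of $\ell_p^n$. {\it Journal of Functional Analysis}, 80, 109--123.

\item Mihoko, M. and Eguchi, S. (2002). Robust blind source separation by $\beta$-divergence. {\it Neural Computation}, 14, 1859--1886.

\item Palmer, J. A., Kreutz-Delgado, K. and Makeig, S. (2010). Strong sub- and super-Gaussianity. In {\it Latent Variable Analysis and Signal Separation}. Springer.

\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. {\it Acta Scientiarum Mathematicarum (Szeged)}, 34, 335--343.

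\item Samworth, R. J. and Yuan, M. (2012). Independent component analysis via nonparametric maximum likelihood estimation. {\it Annals of Statistics}, 40, 2973--3002.

\item Wei, T. (2014). A study of the fixed points and spurious solutions of the FastICA algorithm. arXiv:1408.6693.
\end{description}

\end{document}
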